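# The Number of Binding Benders Constraints for Totally Unimodular Subproblems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Benders's method can be started from those constraints of the master problem that are binding at the linear programming optimum. Balas and Bergthaller stated that there are at most $2^p$ such constraints, where $p$ is the number of basic integer-constrained variables, and that each is reached in $p$ pivots of a simple type. Both statements fail, even for a network subproblem. We determine the correct bound when the matrix of the continuous variables is totally unimodular and no basic continuous variable is zero. The maximum number of binding constraints is then exactly $\binom{2p}{p}$ for $p\ge180$. For every $p$ it is at least $\binom{2p}{p}$ and less than three times this number. In the examples attaining $\binom{2p}{p}$, every binding constraint is needed to obtain the optimal value of the discrete problem. The same bounds hold for the number of vertices of a polyhedron in $R^p$ with a totally unimodular constraint matrix. The proof combines Seymour's decomposition with new volume inequalities for sums of regular matroids and for cographic matroids.

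## 1. Introduction

We deal with the problem

$$(P)\qquad \min\{cx+gy \mid Ax+Dy=b,\ x\ge0,\ 0\le y\le q,\ y\in\Omega\},$$

where $A$ is an $m\times r$ matrix of rank $m$, $D$ is $m\times n$, and $\Omega\subset R^n$ is finite. Dropping the condition $y\in\Omega$ gives a linear program (LP). Benders [4] eliminates $x$ and obtains the master problem

$$(P_1)\qquad\begin{aligned}&\min w_0\\ &w_0\ge(g-u^kD)y+u^kb,&&k\in S,\\ &0\ge v^k(b-Dy),&&k\in T,\\ &0\le y\le q,\quad y\in\Omega .\end{aligned}$$

Here the $u^k$ are the vertices, and the $v^k$ the extreme directions, of $U=\{u\mid uA\le c\}$. We write $(LP_1)$ for the linear programming relaxation of $(P_1)$.

Let $(\bar x,\bar y)$ be an optimal basic solution to (LP), with value $\bar w_0$, and put

$$S(\bar y)=\{k\in S\mid \bar w_0=(g-u^kD)\bar y+u^kb\}.$$

The experiments of McDaniel and Devine [14] point to these binding constraints as a good initial set for the master problem. Balas and Bergthaller [3] studied them in terms of the number $p$ of basic components of $\bar y$. According to their Theorem 2 and Corollary 2.1, each binding constraint is irredundant, each is obtained by $p$ pivots of a prescribed type, and $|S(\bar y)|\le2^p$. Section 6 gives a counterexample to the last two assertions. For unrestricted $A$ there is in fact no bound in terms of $p$ alone (Remark 1).

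The binding constraints correspond to the vertices of a polyhedron in $R^p$, so the closest later work concerns vertex counts. Elbassioni, Lotker and Seidel [10] bound the number of vertices by a volume. Bludov et al. [5] bound it in terms of subdeterminants. For totally unimodular matrices their bound is $p!$ times the volume of the unit ball, which is $p^{p/2}2^{\Theta(p)}$. For the special case of node-arc incidence matrices, the maximum is known to be $\binom{2p}{p}$; see Develin and Sturmfels [9] and Joswig and Kulas [12].

In this paper we treat all totally unimodular $A$, with no restriction on the remaining data. Assuming that the basic components of $\bar x$ are positive, we prove that

$$|S(\bar y)|\le\binom{2p}{p}\quad\text{for }p\ge180,\qquad |S(\bar y)|<3\binom{2p}{p}\quad\text{for all }p.$$

If some basic components of $\bar x$ vanish, their number must be added to $p$. The value $\binom{2p}{p}$ is attained for every $p$, and for $p\ge180$ only when the relevant part of the tableau represents a complete directed graph. This is a counterpart, for vertices, of Heller's bound [11] on the number of columns of a unimodular matrix. For $4\le p\le179$ we claim the maximum only up to the factor 3.

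Section 2 reduces the problem to a volume, which is estimated in Section 3. Section 4 contains the main theorem, and Section 5 a procedure that generates all the binding constraints.

## 2. The Binding Constraints of $(LP_1)$

Let $I^+=\{j\mid\bar x_j>0\}$, and from now on define

$$p=m-|I^+|.$$

This is the number of basic components of $\bar y$, plus the number of basic components of $\bar x$ equal to zero. Let $B$ be the optimal basis and $\bar u$ its vector of simplex multipliers. Let $R$ consist of the $p$ rows of $B^{-1}$ that do not belong to the variables $x_j$, $j\in I^+$. For each column $a_j$ of $A$ with $j\notin I^+$, the optimal tableau displays $\bar a_j=Ra_j$ and $\bar c_j=c_j-\bar ua_j$. Set

$$\Pi=\{\pi\in R^p\mid \pi\bar a_j\le\bar c_j,\ j\notin I^+\}.$$

A *unimodular system* of rank $p$ is a finite family $V$ that spans a $p$-dimensional real space $E$, and all of whose bases generate the same lattice. We normalize volume so that this lattice has determinant 1. For $I\subseteq V$, the *contraction* $V/I$ is the image of $V$ in $E/\operatorname{span}I$. Contractions are unimodular systems, and so are subfamilies, each in its own span. Define

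$$K(V)=\operatorname{conv}(V\cup-V),\qquad f(V)=p!\operatorname{vol}K(V),$$

with $f=1$ in rank 0. The polytope $K(V)$ is the generalized symmetric edge polytope of [8]. The case $I=\emptyset$ of the following lemma is the argument of [10].

**Lemma 1.** Let $V$ be a unimodular system. Suppose that $N$ bases drawn from $V\cup-V$ all contain a set $I$, and generate cones with pairwise disjoint interiors. Then $N\le f(V/I)$.

*Proof.* Suppose the images of two of the cones in $E/\operatorname{span}I$ have a common interior point. Lift this point to $E$ and add a large multiple of $\sum_{v\in I}v$. The result is interior to both cones, which is impossible. Hence the images of the bases, together with 0, span $N$ simplices in $K(V/I)$ with disjoint interiors. Each contributes 1 to $f(V/I)$. Q.E.D.

**Theorem 1.** The constraints indexed by $S(\bar y)$ correspond one-to-one to the vertices of $\Pi$. If $A$ is totally unimodular, then $\bar V=\{\bar a_j\mid j\notin I^+\}$ is a unimodular system of rank $p$, and $\Pi$ has at most $f(\bar V)$ vertices, whatever its right-hand side.

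*Proof.* For $u\in U$ we have

$$\bar w_0-(g-uD)\bar y-ub=(c-uA)\bar x.$$

Thus $S(\bar y)$ indexes the vertices of the face $\{u\in U\mid ua_j=c_j,\ j\in I^+\}$. The map $\pi\mapsto\bar u+\pi R$ is an affine bijection from $\Pi$ onto this face.

The kernel of $R$ is spanned by the columns $a_j$, $j\in I^+$, so $\bar V$ is a contraction of the system of columns of $A$. At each vertex of $\Pi$ choose $p$ independent tight constraints. The normal cones of distinct vertices have disjoint interiors, so Lemma 1 applies with $I=\emptyset$. Q.E.D.

## 3. The Volume of a Unimodular System

The notation of this section is independent of that of $(P)$. The matroids of unimodular systems are the regular matroids, and the matroid determines the system up to a linear isomorphism and changes of sign [15]. Thus $f$ depends only on the matroid. It is unchanged if zero vectors and parallel copies are removed, that is, if the system is made *simple*. It does not decrease when vectors are added without raising the rank.

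Let $\|\cdot\|$ be the norm with unit ball $K(V)$, and let

$$K^\circ(V)=\{\xi\in E^*\mid |\xi(v)|\le1,\ v\in V\}.$$

Then $f(V)=\int_Ee^{-\|x\|}dx$, and the norm of a contraction is the quotient norm.

A functional that is integral on one basis in $V$ is integral on all of $V$. Consequently $K^\circ(V)$, its faces, and their intersections with hyperplanes $\xi(v)=0$, $v\in V$, have integral vertices. In particular, a vertex $\xi$ of $K^\circ(V)$ takes values in $\{0,\pm1\}$ on $V$, and its support spans $E$.

For such a vertex, let $\omega(\xi)$ be $p!$ times the volume of the pyramid with apex 0 over the facet $\xi=1$ of $K(V)$. Equivalently, $\omega(\xi)$ is the integral of $e^{-\|x\|}$ over the cone of that facet. Clearly $\sum_\xi\omega(\xi)=f(V)$. If $0\ne z\in E$ and $V\cup\{z\}$ is unimodular, we have the following form of Cauchy's projection formula:

$$(1)\qquad \sum_\xi\omega(\xi)\,|\xi(z)|=2f(V/z).$$

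Indeed, the left side is the integral of $|\partial_ze^{-\|x\|}|$, and on each line parallel to $z$ the total variation of $e^{-\|x\|}$ is twice its maximum.

### Sums

Let $L\subseteq V$ be empty, a single nonzero vector, or a *triangle*, meaning three pairwise independent vectors in a plane. Its span $E_0$ has dimension $d=0,1,2$, and $f(L)=1,2,6$, respectively. Distances in $E_0$ are measured in the norm of $L$. For a triangle, $K^\circ(L)$ is a hexagon whose integral points are 0 and its six vertices. Each vertex is the sum of its two neighbors and vanishes on one member of $L$.

**Lemma 2.** Let $d\ge1$. For $x\in E$, let $\mu(x)$ be the minimum of $\|x+z\|$ over $z\in E_0$, and let $H(x)$ be the set of minimizers. Then

$$\|x+z\|=\mu(x)+\operatorname{dist}(z,H(x)),\qquad z\in E_0 .$$

If $d=2$, then $H(x)$ is a possibly degenerate polygon whose edges are parallel to members of $L$.

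*Proof.* The function $\varphi(z)=\|x+z\|$ is a maximum of finitely many affine functions whose slopes are integral points of $K^\circ(L)$. This gives the last assertion. The triangle inequality gives $\varphi(z)\le\mu(x)+\operatorname{dist}(z,H(x))$.

Let $z\notin H(x)$. We claim that $\varphi$ decreases at unit rate from $z$ in some direction belonging to $\pm L$. The subdifferential $\partial\varphi(z)$ is the restriction to $E_0$ of a face $F$ of $K^\circ(V)$. It has integral vertices and does not contain 0. This proves the claim for $d=1$.

For $d=2$, suppose $\partial\varphi(z)$ contains two nonadjacent vertices of the hexagon. They are not opposite, so their midpoint is $s/2$ for a vertex $s$. Take $t\in L$ with $s(t)=0$. The restriction of $F\cap\{\xi(t)=0\}$ is a segment on the line through 0 and $s$. It has integral ends and contains $s/2$. It therefore contains 0, a contradiction. Hence $\partial\varphi(z)$ lies in one edge of the hexagon. This edge has an equation $s(t)=1$ with $t\in\pm L$, and $-t$ is the required direction.

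Now fix $z$, and minimize $\varphi$ over the compact set

$$\{z'\mid\varphi(z')+\operatorname{dist}(z,z')\le\varphi(z)\}.$$

By the claim, a minimizer lies in $H(x)$. This gives the reverse inequality. Q.E.D.

**Theorem 2.** Let $V=V_1\cup V_2$ be a unimodular system. Suppose that $L\subseteq V_1\cap V_2$ is as above, and that the spans of $V_1$ and $V_2$ meet exactly in $E_0$. Then

$$f(V)\le\rho\, f(V_2),\qquad\text{where }\ \rho=\max_{I\subseteq L}\frac{f(V_1/I)}{f(L/I)} .$$

*Proof.* For $d=0$ the integral defining $f(V)$ factors. Let $d\ge1$, and extend a basis of $L$ to bases of $V_1$ and $V_2$. This gives coordinates $x=x_1+x_2+z$, with $z\in E_0$ and $dx=dx_1\,dx_2\,dz$.

Let $\mu_i=\mu_i(x_i)$ and $H_i=H_i(x_i)$ be given by Lemma 2 for $V_i$. The norm of $x$ is the minimum of $\|x_1+z_1\|_{V_1}+\|x_2+z_2\|_{V_2}$ subject to $z_1+z_2=z$. Therefore

$$\|x\|=\mu_1+\mu_2+\operatorname{dist}(z,H_1+H_2).$$

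Writing $J(H)=\int_{E_0}e^{-\operatorname{dist}(z,H)}dz$, we get

$$f(V_i)=\int e^{-\mu_i}J(H_i)\,dx_i,\qquad f(V)=\iint e^{-\mu_1-\mu_2}J(H_1+H_2)\,dx_1dx_2 .$$

It suffices to show, for each fixed $H=H_2(x_2)$, that

$$(2)\qquad \int e^{-\mu_1}J(H_1+H)\,dx_1\le\rho\,J(H).$$

Note that $\int e^{-\mu_1}dx_1=f(V_1/L)$.

If $d=1$, then $J(H)=\operatorname{length}H+2$. The left side of (2) is $f(V_1/L)\operatorname{length}H+f(V_1)$, and (2) follows.

Let $d=2$, and let $s$ range over the six vertices of $K^\circ(L)$. Let $t_s\in L$ satisfy $s(t_s)=0$. Denote by $l_s(H)$ the length, in units of $t_s$, of the face of $H$ on which $s$ is largest. The mixed area formula reads

$$\operatorname{area}(H+H')=\operatorname{area}H+\operatorname{area}H'+\sum_sl_s(H)\max_{H'}s .$$

Since $K(L)$ has area 3, it gives

$$(3)\qquad J(H)=\int_0^\infty e^{-\tau}\operatorname{area}(H+\tau K(L))\,d\tau=\operatorname{area}H+\sum_sl_s(H)+6,$$

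and then

$$J(H_1+H)=\operatorname{area}H+\sum_sl_s(H)\Big(1+\max_{H_1}s\Big)+J(H_1).$$

Lemma 2, taken modulo $t_s$, shows that

$$f(V_1/t_s)=\int e^{-\mu_1}\Big(2+\max_{H_1}s-\min_{H_1}s\Big)dx_1=2\int e^{-\mu_1}\Big(1+\max_{H_1}s\Big)dx_1 .$$

The second equality holds because $\mu_1$ is even and $H_1(-x_1)=-H_1(x_1)$. Thus the left side of (2) equals

$$f(V_1/L)\operatorname{area}H+\sum_s\tfrac12f(V_1/t_s)\,l_s(H)+f(V_1).$$

A term-by-term comparison with (3) proves (2). Q.E.D.

Call a positive sequence $\sigma(0),\sigma(1),\dots$ *admissible* if it begins with $1,2,6$ and the ratios $\sigma(i)/\sigma(i-1)$ are nondecreasing.

**Corollary 2.1.** In Theorem 2, let $V,V_1,V_2$ have ranks $p,r_1,r_2$, with $r_1,r_2>d$. Let $\sigma$ be admissible, and suppose that $f\le\sigma(\text{rank})$ holds for $V_1$, $V_2$ and their contractions. Then $f(V)\le\sigma(p)$. The inequality is strict if $\sigma(p)/\sigma(p-1)>\sigma(p-1)/\sigma(p-2)$.

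*Proof.* Since $p=r_1+r_2-d$, monotonicity of the ratios gives

$$\rho\le\max_{0\le i\le d}\frac{\sigma(r_1-i)}{\sigma(d-i)}=\frac{\sigma(r_1)}{\sigma(d)}\le\frac{\sigma(p)}{\sigma(r_2)} .$$

The last two quotients are products of equally many consecutive ratios, ending at $r_1\le p-1$ and at $p$, respectively. This also gives the assertion on strictness. Q.E.D.

We use the following form of Seymour's theorem [16], [15]. A regular matroid is graphic, cographic, isomorphic to $R_{10}$, or a 1-, 2- or 3-sum of regular matroids $M_1,M_2$.

A $(d+1)$-sum is obtained by gluing $M_1$ and $M_2$ along a set $L$ as above, and then deleting $L$, which does not lower the rank. The glued matroid, their generalized parallel connection, is regular [7], so it is represented by a system $V_1\cup V_2$ as in Theorem 2. Each $M_i$ has at least 1, 2 or 4 elements outside $L$, according as $d=0,1,2$. If the sum is simple, these elements have rank greater than $d$. Hence Corollary 2.1 applies to every simple sum.

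### Cographic systems

Let $G$ be a connected graph with its edges oriented. For an edge $e$, let $v_e$ be the functional that assigns to each circulation its value on $e$. The $v_e$ form the cographic system $V$ of $G$. Its bases are the complements of spanning trees, and the linear relations among the $v_e$ are given by differences of node potentials. A vertex $\xi$ of $K^\circ(V)$ is a circulation with values in $\{0,\pm1\}$ whose zero edges form a forest.

Given $\xi$, reorient the edges so that $\xi\ge0$, and contract the zero edges. This yields a connected Eulerian digraph $\Gamma_\xi$, which is therefore strongly connected. By an arborescence we mean a spanning tree directed toward a root. The next lemma is due to Tóthmérész [17]; we include a short proof.

**Lemma 3.** Fix a root in $\Gamma_\xi$. As $\mathcal A$ ranges over the arborescences, the simplices spanned by 0 and $\{v_e\mid e\in\Gamma_\xi\setminus\mathcal A\}$ have disjoint interiors and cover the pyramid over the facet $\xi=1$. Thus $\omega(\xi)$ is the number of arborescences.

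*Proof.* A point in the cone of the facet has the form $\sum_{e\in\Gamma_\xi}y_ev_e$ with $y\ge0$, and $y$ is unique up to potential differences in $\Gamma_\xi$. Let $\delta$ be the distance to the root with respect to the lengths $y$. The numbers

$$y'_e=y_e+\delta(\text{head }e)-\delta(\text{tail }e)$$

are nonnegative and vanish on an arborescence. Any potential with these two properties equals $\delta$ up to a constant, so $y'$ is unique. Existence of $y'$ gives the covering, and uniqueness gives the disjointness. Q.E.D.

Now let $G$ be simple, cubic and 3-connected, with $V$ of rank $p$. Then $G$ has $2p-2$ nodes and $3p-3$ edges, and $V$ is simple. The support of a vertex $\xi$ is a union of node-disjoint cycles. Call a node *idle* if it lies on none of them.

Choose $\xi$ at random with probability $\omega(\xi)/f(V)$. Let $P_e$ be the probability that $e$ is in the support, and $Q_e$ the probability that both ends of $e$ are idle. By (1),

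$$(4)\qquad P_e=2f(V/v_e)/f(V).$$

**Lemma 4.** Let $F_i$ be the maximum of $f$ over cographic systems of rank $i$. For every edge $e$ of $G$,

$$\big(1-\tfrac12P_e-Q_e\big)f(V)\le2F_{p-1}+2F_{p-2}.$$

*Proof.* Orient the four edges adjacent to $e$ away from $e$. Let their vectors be $v_1,v_2$ at one end and $v_3,v_4$ at the other, so that $v_1+v_2+v_3+v_4=0$. Put

$$z_1=v_1+v_2=\pm v_e,\qquad z_2=v_1+v_3,\qquad z_3=v_1+v_4 .$$

These vectors are nonzero, since $V$ is simple. The family $V_0=V\setminus\{v_e\}$ is the system of $G/e$ and has rank $p$. Denote its weights by $\omega_0$. Each $V_0\cup\{z_i\}$ is the system of a graph obtained by splitting the node of degree four in $G/e$. Hence each $V_0/z_i$ is cographic of rank $p-1$.

For a vertex $\xi$ of $K^\circ(V_0)$, the values $\xi(v_1),\dots,\xi(v_4)$ lie in $\{0,\pm1\}$ and sum to zero. Unless they all vanish, $\sum_i|\xi(z_i)|=2$. The vertices for which they all vanish are exactly the vertices of $K^\circ(V)$ for which both ends of $e$ are idle, and they define the same facets in both systems. Summing (1) over $z_1,z_2,z_3$, and using (4), we obtain

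$$(5)\qquad f(V_0)=Q_ef(V)+\sum_{i=1}^3f(V_0/z_i)\le\big(Q_e+\tfrac12P_e\big)f(V)+2F_{p-1}.$$

Next, $K(V)$ is the union of $\operatorname{conv}(K(V_0)\cup\{z_1\})$ and its negative. The first set arises from $K(V_0)$ by adding a pyramid with apex $z_1$ over each facet with $\xi(z_1)=2$. Such a pyramid has the same volume as the one with apex 0. Therefore

$$f(V)\le f(V_0)+2\sum_{\xi(z_1)=2}\omega_0(\xi).$$

For each $\xi$ in this sum, $\xi(v_1)=\xi(v_2)=1$. Apply Lemma 3 to $G/e$, taking as root the node of $\Gamma_\xi$ that contains the contracted edge $e$. No arborescence uses an arc leaving the root, so all the resulting simplices have $v_1$ and $v_2$ as vertices. By Lemma 1, the sum is at most $f(V_0/\{v_1,v_2\})\le F_{p-2}$. Together with (5), this proves the lemma. Q.E.D.

Put $\gamma=3.95$, and define an admissible sequence $\chi$ by

$$\chi(0)=1,\qquad\chi(1)=2,\qquad\chi(p)=6\gamma^{p-2}\quad(p\ge2).$$

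We also need the known value $f=\binom{2p}{p}$ for the system of the complete graph on $p+1$ nodes [1]. Every simple graphic system of rank $p$ is isomorphic to a subfamily of this one.

**Theorem 3.** Every cographic system of rank $p$ satisfies $f\le\chi(p)$.

*Proof.* Regular matroids of rank at most 3 are graphic, and $\binom{2p}{p}\le\chi(p)$ for $p\le3$. Take a simple counterexample $V$ of least rank $p\ge4$.

A matroid that is not 3-connected is a 1- or 2-sum of two of its minors [15]. By Corollary 2.1, the matroid of $V$ is therefore 3-connected, and $V$ comes from a simple 3-connected graph $G$. Splitting a node of degree at least four into two adjacent nodes of degree at least three preserves simplicity and 3-connectivity. It adds a vector to $V$ without changing the rank. So we may assume that $G$ is cubic.

Put $\theta=2/\gamma$. Since $f(V)>6\gamma^{p-2}$, minimality of $p$, equation (4) and Lemma 4 give

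$$(6)\qquad P_e\le\theta,\qquad Q_e\ge1-\tfrac12P_e-\theta-\tfrac12\theta^2\qquad\text{for every }e.$$

Let $\kappa(\xi)$ be the number of cycles in the support of $\xi$. The graph has $2^p$ subgraphs with all degrees even, and one that consists of $\kappa$ cycles is the support of $2^\kappa$ circulations with values in $\{0,\pm1\}$. Hence $\sum_\xi2^{-\kappa(\xi)}\le2^p$, that is, $\mathbb E\,[2^{-\kappa}/\omega]\le2^p/f(V)$. With logarithms to base 2, Jensen's inequality yields

$$(7)\qquad \log f(V)\le p+\mathbb E\,\kappa+\mathbb E\log\omega .$$

We first estimate $\kappa$. Since $G$ is 2-connected, its nodes can be ordered so that each node other than the first and the last has both an earlier and a later neighbor [13]. At each such node, one of the three edges is alone on its side; mark it. Let $m_e\in\{0,1,2\}$ be the number of marks on $e$, so that $\sum_em_e=2p-4$.

On any cycle, the earliest and the latest node place no mark on an edge of that cycle. Only nodes of the cycle can mark its edges, so the sum of $1-m_e$ over the cycle is at least 2. Therefore

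$$(8)\qquad \mathbb E\,\kappa\le\tfrac12\sum_e(1-m_e)P_e .$$

We now estimate $\omega$. Let $\nu$ be the number of idle nodes, and $\ell$ the number of edges with both ends idle. In the forest of zero edges, idle nodes have degree 3 and all other nodes have degree 1. A component with $s$ idle nodes thus has $s+2$ leaves and contributes $\max(s-1,0)$ to $\ell$. It becomes a node of out-degree $s+2$ in $\Gamma_\xi$. Counting nodes shows that there are $p-1-\nu$ components.

Put $\lambda=\log(5/4)$ and $\eta=1-2\lambda>0$. For every integer $s\ge0$,

$$\log(s+2)\le1+(1-\lambda)s-\eta\max(s-1,0).$$

This is an equality for $s=0$. For $s\ge1$, the right side is the secant of the concave function $\log(s+2)$ through $s=2$ and $s=3$, so the inequality holds at all such integers.

By Lemma 3, $\omega$ is at most the product of the out-degrees of the nodes other than the root. The root has out-degree at least 2. Summing over the components, we get

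$$(9)\qquad \log\omega\le p-2-\lambda\nu-\eta\ell .$$

Now $\mathbb E\,\nu=2(p-1)-\sum_eP_e$ and $\mathbb E\,\ell=\sum_eQ_e$. Substitute (8), (9) and the second inequality of (6) into (7). Since $\lambda+\eta/2=1/2$, the result is

$$\log f(V)\le(p-1)\Big[2-2\lambda-3\eta\big(1-\theta-\tfrac12\theta^2\big)\Big]+\sum_e\big(1-\tfrac12m_e\big)P_e .$$

The coefficients in the last sum are nonnegative and add up to $2p-1$. Using $P_e\le\theta$, we obtain

$$\log f(V)\le\theta+(p-1)\alpha,\qquad\alpha=1+2\theta-\eta\big(2-3\theta-\tfrac32\theta^2\big).$$

Here $\theta=40/79<0.5064$, $\eta>0.356$, and $2-3\theta-\frac32\theta^2>0.096$. Thus $\alpha<1.979<\log\gamma$ and $\theta+\alpha<2.49<\log6$. It follows that $f(V)<6\gamma^{p-2}$, a contradiction. Q.E.D.

### The general case

Define

$$\psi(p)=\max\Big\{\binom{2p}{p},\ \chi(p)\Big\}.$$

The consecutive ratios of $\binom{2p}{p}$ are $4-2/p$, so this sequence is admissible. A maximum of log-convex sequences is log-convex, so $\psi$ is admissible too.

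Wallis's inequality $\binom{2p}{p}\ge4^p/\sqrt{\pi(p+1/2)}$ gives, for $p\ge2$,

$$\chi(p)\Big/\binom{2p}{p}\le0.682\,\sqrt{p+1/2}\;e^{-p/80}.$$

The right side is largest at $p=39.5$, where it is below 2.7. It decreases from there on, and is below 1 at $p=179$. Hence

$$(10)\qquad \psi(p)<3\binom{2p}{p}\ \text{ for all }p,\qquad\chi(p)<\binom{2p}{p}=\psi(p)\ \text{ for }p\ge179 .$$

**Theorem 4.** Every unimodular system $V$ of rank $p$ satisfies $f(V)\le\psi(p)$. If $p\ge180$, equality holds only if the simple matroid of $V$ is that of the complete graph on $p+1$ nodes.

*Proof.* We use induction on $p$, and assume that $V$ is simple. If $V$ is graphic, then $f(V)\le\binom{2p}{p}$. Cographic systems are covered by Theorem 3, and sums by Corollary 2.1.

By Seymour's theorem, only $R_{10}$ remains. It has rank 5, and is represented over $GF(2)$ by the ten vectors with exactly three entries equal to 1. These vectors sum to zero, so reduction modulo 2 shows that every vertex $\xi$ has a support of even size. As the support spans $E$, its size is at least 6. Summing (1) over the ten vectors gives $6f(V)\le20\,\psi(4)$. Since $\psi(5)/\psi(4)=\gamma>10/3$, we have $f(V)<\psi(5)$.

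Let $p\ge180$. By (10), a cographic system cannot attain equality. Also by (10),

$$\frac{\psi(p)}{\psi(p-1)}=4-\frac2p>4-\frac2{p-1}\ge\frac{\psi(p-1)}{\psi(p-2)},$$

so Corollary 2.1 excludes sums. Thus $V$ is graphic. For the complete graph, all the vectors $\pm v$ are vertices of the polytope $K$, since they are the roots of type $A_p$ and lie on a sphere. Omitting an edge therefore lowers the volume. Q.E.D.

## 4. The Number of Binding Constraints

We return to $(P)$. Write $e_1,\dots,e_p$ for the unit vectors of $R^p$, and put $e_0=0$.

**Theorem 5.** Let $A$ be totally unimodular of rank $m$, let $(\bar x,\bar y)$ be an optimal basic solution to (LP), and let $p=m-|I^+|$.

(a) For every $p$, we have $|S(\bar y)|\le\psi(p)<3\binom{2p}{p}$.

(b) If $p\le3$ or $p\ge180$, then $|S(\bar y)|\le\binom{2p}{p}$. If $p\ge180$ and equality holds, then after a linear change of coordinates the distinct nonzero columns $\bar a_j$ are exactly the vectors $e_i-e_k$, $0\le i,k\le p$, $i\ne k$.

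(c) For every $p\ge1$ there is a problem $(P)$, with $A$ totally unimodular and $\Omega$ a finite set of integer points, such that (LP) has a unique, nondegenerate optimum and $|S(\bar y)|=\binom{2p}{p}$. Moreover, deleting any one of these constraints lowers the optimal value of $(P_1)$.

*Proof.* The inequalities in (a) and (b) follow from Theorems 1 and 4, from (10), and from the fact that $\bar V$ is graphic for $p\le3$.

If equality holds and $p\ge180$, Theorem 4 identifies the columns up to sign. The simplices used in Theorem 1 must then fill $K(\bar V)$. So every vertex of $K(\bar V)$ is a column, and both signs occur.

For (c), let the columns of $A$ be all the vectors $e_i-e_k$, $i\ne k$, and let $K$ be their convex hull. As in [9], [12], a suitable cost vector gives $U$ exactly $\binom{2p}{p}$ vertices. To see this, choose a generic rational $c>0$ close to $(1,\dots,1)$. Then $U$ is a simple polytope, and each of its feasible bases is also feasible for the right-hand side $(1,\dots,1)$. Each such basis lies in a facet of $K$. The normal cones cover $R^p$, so the corresponding simplices fill $K$, and there are $\binom{2p}{p}$ of them.

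For each vertex $u^k$ of $U$, choose a rational vector $z^k$ in the interior of its normal cone. Scale these vectors so that they are integral and all the products $u^kz^k$ have the same positive value $\zeta$. Choose an integral $b$ with $b_i>|z^k_i|$ for all $i,k$, and set

$$D=I,\qquad g=0,\qquad q=2b,\qquad\Omega=\{b-z^k\mid k\in S\}.$$

The unique optimum of (LP) is $\bar x=0$, $\bar y=b$. It is nondegenerate, and $S(\bar y)=S$. The optimal value of $(P_1)$ is $\zeta$. If the constraint $k$ is deleted, the point $y=b-z^k$ has value $\max_{h\ne k}u^hz^k<\zeta$. Q.E.D.

**Corollary 5.1.** The maximum number of vertices of a polyhedron in $R^p$ defined by inequalities with a totally unimodular matrix and a real right-hand side is $\Theta(4^p/\sqrt p)$. It equals $\binom{2p}{p}$ for $p\ge180$.

*Proof.* If the polyhedron has a vertex, its constraint vectors form a unimodular system of rank $p$. Apply Lemma 1 as in Theorem 1, and then Theorem 4. The polytope $U$ above gives the lower bound. Q.E.D.

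**Remark 1.** Some hypothesis on $A$ is necessary. The construction of $D,g,b,q,\Omega$ in (c) works for any rational polytope $U=\{u\mid uA\le c\}$ with $c>0$. A polygon with $r$ sides gives $p=2$ and $r$ binding constraints, all of them needed.

## 5. Generating All the Binding Constraints

The pivots used in [3] do produce the whole set $S(\bar y)$ when they are organized as a search. We use the standard tools of vertex enumeration, lexicographic perturbation and traversal of the graph of a polyhedron; see [2]. Theorem 4 supplies the bound on the work. For the different task of selecting one strong constraint at a time, see [6].

*Step 0.* Solve (LP) and determine $I^+$.

*Step 1.* Exchange each basic component of $y$ for a component of $x$, keeping all reduced costs of $x$ nonnegative, by rules (3) and (4) of [3]. Call the resulting basis $B_0$. Replace $c_j$ symbolically by $c_j+\varepsilon^j$ for each $j\notin B_0$.

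*Step 2.* If the current basis $B$ is new, record it. Using the unperturbed multipliers $u=c_BB^{-1}$, list the constraint $w_0\ge(g-uD)y+ub$, unless it is already listed.

*Step 3.* In each of the $p$ rows whose basic variable is not in $I^+$, perform the dual ratio test over the negative entries in the $x$-columns, using the perturbed costs. If some test leads to an unrecorded basis, pivot to it and go to Step 2. Otherwise, stop if $B=B_0$. If $B\ne B_0$, pivot back to the basis from which $B$ was first reached, and repeat Step 3.

**Theorem 6.** If $A$ is totally unimodular, the procedure lists exactly the constraints indexed by $S(\bar y)$, using at most $p+2\psi(p)$ pivots after Step 0.

*Proof.* Step 1 takes at most $p$ pivots, and is possible because $A$ has rank $m$. For small $\varepsilon>0$, the perturbed polyhedron $\Pi(\varepsilon)$ is nondegenerate and $B_0$ is one of its feasible bases. The pivots of Step 3 follow its bounded edges. The graph of a pointed polyhedron is connected, so every vertex is visited, with at most two pivots per vertex. By Theorems 1 and 4 there are at most $\psi(p)$ vertices.

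Every recorded basis remains feasible at $\varepsilon=0$, and so defines a vertex of $\Pi$. Conversely, given a vertex of $\Pi$, choose a linear function whose unique maximum on $\Pi$ is at that vertex. This function is bounded above on $\Pi(\varepsilon)$. For small $\varepsilon$, an optimal basis for it on $\Pi(\varepsilon)$ is also optimal on $\Pi$, and so defines the given vertex. Q.E.D.

## 6. Numerical Example

Take the problem

$$\begin{aligned}\min\ &x_1+3x_2+3x_3+x_4+2x_5+2x_6\\ &x_1-x_2+x_5-x_6+y_1=5\\ &x_3-x_4+x_5-x_6+y_2=5\\ &x\ge0,\quad0\le y_1,y_2\le10,\quad y\in\Omega,\end{aligned}$$

where $\Omega$ consists of the six points in Table 1. The matrix $A$ is totally unimodular. The optimum of (LP) is $\bar x=0$, $\bar y=(5,5)$. It is unique and nondegenerate, and $p=2$. The polyhedron $\Pi$ is the hexagon

$$-3\le\pi_1\le1,\qquad-1\le\pi_2\le3,\qquad-2\le\pi_1+\pi_2\le2 .$$

| Basis | Vertex | Binding constraint | Point of $\Omega$ |
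|---|---|---|---|
| $x_1,x_5$ | $(1,1)$ | $w_0+y_1+y_2\ge10$ | $(0,1)$ |
| $x_5,x_3$ | $(-1,3)$ | $w_0-y_1+3y_2\ge10$ | $(2,1)$ |
| $x_3,x_2$ | $(-3,3)$ | $w_0-3y_1+3y_2\ge0$ | $(6,3)$ |
| $x_2,x_6$ | $(-3,1)$ | $w_0-3y_1+y_2\ge-10$ | $(9,8)$ |
| $x_6,x_4$ | $(-1,-1)$ | $w_0-y_1-y_2\ge-10$ | $(9,10)$ |
| $x_4,x_1$ | $(1,-1)$ | $w_0+y_1-y_2\ge0$ | $(1,10)$ |

Table 1.

There are $6=\binom42$ binding constraints, more than $2^p=4$. At each point of $\Omega$, the constraint in the same row requires $w_0\ge9$, while the other five allow $w_0=7$. Hence all six are needed to obtain the optimal value 9.

Under rules (3) and (4) of [3], the first pivot brings in $x_1$ or $x_6$ if it is made in the row of $y_1$, and $x_5$ or $x_4$ if it is made in the row of $y_2$. The entering variable stays basic during the second pivot. So no sequence of two such pivots reaches $\{x_2,x_3\}$, which is the only basis of the third constraint. The procedure of Section 5 goes around the hexagon and finds all six.
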